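\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Phase Transitions in Rate Distortion Theory:\\ Log-Concave Sources and Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grohs, Klotz and Voigtlaender constructed random signals in Sobolev and Besov balls that almost surely cannot be compressed with a better exponent than the whole ball. We show that for log-concave signals this transition in the exponent comes with a sharp threshold in the error itself. Let $X$ be any log-concave random element of a separable Banach space whose code-length grows polynomially in the inverse accuracy, and let $\Delta(R)$ be its Kolmogorov--Shannon distortion-rate function. Every code with $R$ bits has error at least $(1-R^{-c})\Delta(R)$, and some code has error at most $(1+R^{-c})\Delta(R)$, both with probability at least $1-e^{-R^c}$. No independence, stationarity or property of the norm is assumed.

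The main tool is a blowing-up lemma. For every $n$-dimensional log-concave source and every norm, the success probability of a code can be raised from $\delta$ to $1-\delta$ by enlarging the error by a factor $1+\eta$ and spending a number of extra bits that is polynomial in $1/\eta$ and $\log(n/\delta)$. If the error may not be enlarged, the worst-case number of extra bits is $n^{2/3}$ up to logarithmic factors.
\end{abstract}

\noindent\textbf{Keywords:} Rate distortion theory, Phase transition, Strong converse, Log-concave measures, Quantization, Besov spaces.

\smallskip
\noindent\textbf{MSC (2020) classification:} 94A34, 41A46, 52A23, 28C20.

\section{Introduction}

Let $\mathcal S$ be a signal class in a Banach space, and let $s^*(\mathcal S)$ be the supremum of all $s$ such that $\mathcal S$ can be encoded with $R$ bits and error $O(R^{-s})$. Grohs, Klotz and Voigtlaender \cite{GKV} showed that Sobolev and Besov balls in $L^2$ carry \emph{critical} probability measures. For such a measure and any $s>s^*(\mathcal S)$, the probability that a given $R$-bit code attains a small error $\eps$ is at most $2^{R-c\eps^{-1/s}}$. Their Figure~1 shows this upper bound collapsing along a curve in the $(R,1/\eps)$-plane.

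Does the \emph{actual} optimal success probability jump from $0$ to $1$, and if so, where? Criticality does not decide this, since there are critical measures without such a jump (Section~\ref{sec:besov}). We prove that the jump is forced by convexity of the measure, and we locate it up to a factor $1+o(1)$.

\subsection{A primer on coding a random signal}

Let $\X$ be a real separable Banach space with closed unit ball $B$. A \emph{source} is a random element $X$ of $\X$. A decoder for $R$ bits has a range $\code\subset\X$ with $|\code|\le2^R$, called the \emph{codebook}, and the best encoder for it has error $\dist(X,\code)$. The number of bits needed for accuracy $\eps$ and success probability $p\in(0,1)$ is
\[
 H(\eps,p):=\log_2N(\eps,p),\qquad
 N(\eps,p):=\min\big\{|\code| : \P(\dist(X,\code)\le\eps)\ge p\big\}.
\]
Replacing the number of bits by the mutual information $I_2$, measured in bits, gives
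\begin{equation}\label{eq:Delta}
 \Delta(R):=\inf\big\{\eps : \text{there is $Y$ with $\|X-Y\|\le\eps$ a.s.\ and $I_2(X;Y)\le R$}\big\}.
\end{equation}
This is the distortion-rate function of Shannon and Kolmogorov for the almost sure error criterion \cite{Kol,PR}. Classically it acquires its meaning only when many independent copies of $X$ are encoded together. Here a single copy is encoded.

\begin{defn}
A source is \emph{log-concave} if its law $\mu$ satisfies $\mu(\lambda A+(1-\lambda)A')\ge\mu(A)^\lambda\mu(A')^{1-\lambda}$ for all compact $A,A'$ and all $\lambda\in(0,1)$. It has \emph{polynomial complexity} if there are $a,b>0$ with
\begin{equation}\label{eq:poly}
 \eps^{-b}\le H(\eps,0.9)\le\eps^{-a}\qquad\text{for all small }\eps>0.
\end{equation}
\end{defn}

The exponents $a$ and $b$ need not be close. Every critical measure on a class with $0<s^*<\infty$ satisfies \eqref{eq:poly}. The measures of \cite{GKV} are log-concave when the integrability exponent is at least $1$.

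\subsection{Contributions}

\subsubsection{The sharp phase transition}

\begin{thm}\label{thm:main}
Let $X$ be a log-concave source of polynomial complexity in a separable Banach space. There is $c>0$, depending only on $a$ and $b$, such that for all large $R\in\mathbb N$:
\begin{enumerate}
\item[(i)] every codebook with $|\code|\le2^R$ satisfies
\[\P\big(\dist(X,\code)\le(1-R^{-c})\Delta(R)\big)\le e^{-R^c};\]
\item[(ii)] some codebook with $|\code|\le2^R$ satisfies
\[\P\big(\dist(X,\code)>(1+R^{-c})\Delta(R)\big)\le e^{-R^c}.\]
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:as}
Under the same assumptions, every sequence of codebooks with $|\code_R|\le2^R$ satisfies
\[\liminf_{R\to\infty}\frac{\dist(X,\code_R)}{\Delta(R)}\ge1\quad\text{almost surely},\]
and for some sequence the quotient converges to $1$ almost surely. Moreover, for every $0<p<\infty$,
\[\inf_{|\code|\le2^R}\big(\E\dist(X,\code)^p\big)^{1/p}=(1+O(R^{-c}))\,\Delta(R).\]
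\end{cor}

Both statements are proved in Section~\ref{sec:banach}. Part (i) applies to any family of at most $2^R$ approximants, such as the quantized neural networks considered in \cite{GKV}.

\subsubsection{A blowing-up lemma for arbitrary norms}

The core of the paper is the following non-asymptotic inequality. It needs no growth assumption, and the dimension enters only through its logarithm.

\begin{thm}\label{thm:blow}
Let $X$ be a log-concave source with values in an $n$-dimensional affine subspace of $\X$. For all $\eps>0$, $\eta\in(0,1]$ and $\delta\in(0,\frac12]$,
\[
 H\big((1+\eta)\eps,\,1-\delta\big)\le H(\eps,\delta)+C\eta^{-12}\log^{65}(2n/\delta),
\]
where $C$ is an absolute constant.
\end{thm}

\begin{proof}
This is contained in Theorem~\ref{thm:gain}.
\end{proof}

For example, suppose that $N$ translates of a symmetric convex body $B$ cover $1\%$ of a convex body $K\subset\R^n$. Then $Ne^{\mathrm{polylog}(n)}$ translates of $1.01B$ cover $99\%$ of $K$, however large $N$ is. The exponents $12$ and $65$ have not been optimized. We do not know whether the dependence on $n$ can be removed.

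\subsubsection{The width of the transition at fixed accuracy}

For memoryless sources with additive distortion, $H(\eps,1-\delta)-H(\eps,\delta)$ is typically of order $\sqrt n$ \cite{KV}. For general log-concave sources and norms the exponent is different.

\begin{thm}\label{thm:window}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(i)] Let $X$ be log-concave in $\R^n$, let $\delta\in(0,\frac12]$, and let $A$ be any Borel set with $\P(X\in A)\ge\delta$. Then a union of at most $\exp(Cn^{2/3}\log^3(2n/\delta))$ translates of $A$ contains $X$ with probability at least $1-\delta$. In particular, for every norm and every $\eps$,
\[H(\eps,1-\delta)\le H(\eps,\delta)+2Cn^{2/3}\log^3(2n/\delta).\]
\item[(ii)] For every $n$ there are a norm and a log-concave source on $\R^n$ with
\[H(1,\tfrac12)=0\qquad\text{and}\qquad H(1,\tfrac34)\ge cn^{2/3}-3.\]
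\end{enumerate}
\end{thm}

\begin{proof}
See Sections~\ref{sec:translates} and~\ref{sec:example}.
\end{proof}

Part (ii) also shows that the factor $1+\eta$ in Theorem~\ref{thm:blow} cannot be dropped.

\subsection{Related literature}

Matt, Riegler and Voigtlaender \cite{MRV} extended the construction of critical measures to very general signal classes. Their phase transition, like that of \cite{GKV}, concerns the exponent of the error.

Exact asymptotics for a single infinite-dimensional signal are known for important Gaussian sources. Luschgy and Pag\`es \cite{LP} treated Gaussian measures on Hilbert spaces with regularly varying eigenvalues; see also Donoho \cite{Don}. The closest precursor of Theorem~\ref{thm:main} is due to Dereich and Scheutzow \cite{DS}. Using self-similarity and the ergodic theorem, they proved a strong converse and the equivalence of all moments for fractional Brownian motion in the uniform and $L^p$ norms. Our concern is the non-Gaussian case, where the coordinates of the source can be strongly dependent.

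Bobkov and Madiman \cite{BM} discovered that log-concavity can replace ergodicity in the Shannon--McMillan theorem: the log-density of an $n$-dimensional log-concave vector fluctuates by $O(\sqrt n)$. Our results carry this principle over to lossy coding in arbitrary norms. Marsiglietti and Kostina \cite{MK} estimated the rate-distortion function of log-concave sources. The classical blowing-up lemma \cite{AGK} and its refinement by reverse hypercontractivity \cite{LHV} concern product measures. Dereich and Lifshits \cite{DL} studied the concentration of the measure of a randomly centred Gaussian ball; we too use the measure of a ball as a function of its centre.

We rely on Klartag's bound for the Poincar\'e constant \cite{Kla} and on the Gaussian comparison theorems of Eldan--Lehec \cite{EL} and Bizeul--Klartag \cite{BK}. The recent resolution of the KLS conjecture (see \cite{BKL}) would lower our logarithmic exponents but is not needed. Conditioning on a noisy observation to gain strong log-concavity is the idea behind Eldan's stochastic localization; see \cite{CE}. Gaussian comparison for a Gaussian conditioned on a convex body appears in \cite{PP}.

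\subsection{Outline}

Section~\ref{sec:tools} states the known results that we use. Section~\ref{sec:translates} covers a log-concave measure by random translates of a given set.

Section~\ref{sec:blow} proves Theorem~\ref{thm:blow} by comparing a cost with a gain. We select a subspace, of dimension $m$ say, in which the source is much wider than the ball. Translating a code by Gaussian noise of size $\sigma$ makes it reliable, at a cost of roughly $\sigma m+\sigma^{-2}$ bits. Enlarging the balls saves a fixed fraction of $m$ bits. Both statements hold up to powers of $\eta$ and $\log(n/\delta)$, so for small $\sigma$ the gain pays for the part of the cost that depends on $m$.

Section~\ref{sec:banach} passes to infinite dimensions, using an approximation result from Appendix~\ref{sec:approx}. Section~\ref{sec:examples} contains the examples.

\subsection{Notation}

We write $\|\cdot\|$ for the norm of $\X$ and $|\cdot|$ for a Euclidean norm. The symbols $G,G',\dots$ denote standard Gaussian vectors, independent of each other and of the source, and $\gamma$ is their law. Logarithms, differential entropy $h$ and mutual information $I$ are natural unless they carry the index $2$. The constants $c,C>0$ may change from line to line. They are absolute, except in Sections~\ref{sec:banach} and~\ref{sec:besov} and Appendix~\ref{sec:approx}, where they may depend on the source. Throughout, $\delta\in(0,\frac12]$ and
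\[\Lambda:=\log(2n/\delta)>1.\]
A random vector is \emph{isotropic} if it has mean zero and covariance $\Id$. A \emph{gauge} is a convex, positively homogeneous function $\R^n\to[0,\infty)$.

\section{General results on log-concave measures}\label{sec:tools}

In this section $X$ is a log-concave vector in $\R^n$ that is not supported in a hyperplane. Equivalently, it has a log-concave density \cite{Bor}.

\begin{enumerate}
\item[(F1)] \emph{Classical facts} \cite{Bor,BGVV}. Log-concavity is preserved by affine maps, by independent sums and by conditioning on a linear image. If $X$ has density proportional to $e^{-u}$ with $\inf u=0$, then $\E u(X)\le n$. For $n=1$, the density is at most $(\Var X)^{-1/2}$ and $\P(X\ge\E X)\ge1/e$. Borell's lemma, which also holds in Banach spaces, states that if $q$ is a continuous seminorm and $\P(q(X)\le t_0)\ge0.6$, then $\P(q(X)>tt_0)\le Ce^{-ct}$.

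\item[(F2)] \emph{The slicing theorem} \cite{KL}. The density of $X$ is at most $C^n(\det\Cov X)^{-1/2}$.

\item[(F3)] \emph{Concentration.} If $\Cov X\preceq2\Id$, the Poincar\'e constant of $X$ is at most $C\log(2n)$ \cite{Kla}. Hence every $1$-Lipschitz $f$ satisfies
\[\P(|f(X)-\E f(X)|>t)\le C\exp\big(-ct/\sqrt{\log(2n)}\big).\]

\item[(F4)] \emph{Gaussian comparison} (\cite{EL} and \cite[Theorem~1.5]{BK}). If $X$ is isotropic and $q$ is a gauge, then
\[(C\log(2n))^{-1}\,\E q(G)\le\E q(X)\le C\log(2n)\,\E q(G).\]
By Jensen's inequality, $\E q(\Gamma^{1/2}G)$ is increasing in $\Gamma$. So whenever $\Cov X\succeq\Gamma$, we have $\E q(\Gamma^{1/2}G)\le C\log(2n)\,\E q(X-\E X)$.

\item[(F5)] \emph{Noisy observations.} There is an absolute constant $C_0\ge1$ such that, for isotropic $X$ and $T:=C_0\Lambda$,
\[\P\big(\Cov(X\mid X+TG)\succeq\tfrac12\Id\big)\ge1-\delta/8.\]
For compactly supported $X$, this is \cite[Proposition~2.3]{BK} with $T\ge C\log(2n)$ and failure probability $Cn^{-c}$. To get the stated form, append independent uniform coordinates until the dimension is $\lceil(2n/\delta)^{C}\rceil$. General $X$ follows by conditioning on large balls and renormalizing: the conditional covariances converge pointwise, and the laws of the observations converge in total variation.

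\item[(F6)] \emph{Caffarelli's theorem} \cite{Caf}. If $X$ has density $e^{-V}$ and $V(x)-\frac12\langle\Sigma^{-1}x,x\rangle$ is convex, then $X$ has the law of $\Sigma^{1/2}\Phi(G)$ for some $1$-Lipschitz map $\Phi$.

If $\nu$ is the image of $\gamma$ under an $L$-Lipschitz map, it inherits Gaussian concentration, $\nu(f>\int f\,d\nu+t)\le e^{-t^2/2L^2}$ for $1$-Lipschitz $f$, and Talagrand's inequality $W_2^2(\nu',\nu)\le2L^2D(\nu'\|\nu)$ \cite{BGL}.
\end{enumerate}

We also use Anderson's inequality, $\gamma(K+x)\le\gamma(K)$ for symmetric convex $K$, and the following standard observation.

\begin{lem}\label{lem:root}
Let $u:\R^d\to[0,\infty)$ be such that $u(y)-|y|^2/(2\tau^2)$ is concave. Then $\sqrt u$ is Lipschitz with constant $1/(\sqrt2\tau)$.
\end{lem}

\begin{proof}
For each $y$ there is $p$ with $0\le u(y+z)\le u(y)+\langle p,z\rangle+|z|^2/(2\tau^2)$ for all $z$. The choice $z=-\tau^2p$ gives $|p|\le\sqrt{2u(y)}/\tau$. Thus $u(y+z)\le(\sqrt{u(y)}+|z|/(\sqrt2\tau))^2$.
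\end{proof}

The concavity hypothesis holds for $-\log f$ whenever $f$ is the convolution of a nonzero measure with the density of $\tau G$, because Laplace transforms are log-convex.

\section{Covering by random translates}\label{sec:translates}

We first show that a typical point of a set $A$, after a small Gaussian perturbation, has a fair chance of returning to $A$.

\begin{lem}\label{lem:return}
Let $1\le m\le n$, and let $\xi$ have a log-concave density $p\propto e^{-u}$ on $\R^m$, with $\inf u=0$. Suppose that $\E u(\zeta)\le v$ for some $v\ge m$ and some log-concave $\zeta$ with $\Cov\zeta\succeq\frac12\Id$. Let $A\subset\R^m$ be Borel, let $\sigma>0$, and put $g(w):=\P(w+\sigma G'\in A)$. Then
\[
 \P\Big(g(\xi+\sigma G)\ge\tfrac\delta8e^{-k}\Big)\ge\P(\xi\in A)-\tfrac\delta4,\qquad k:=C\sigma v\Lambda^{3/2}.
\]
\end{lem}

\begin{proof}
Let $x_0=\E\zeta$. The function $u$ is finite near $x_0$, and $u(x_0)\le v$. Let $q$ be the Minkowski functional of $\{z:u(x_0+z)\le2v\}$. Convexity gives $q(z)\le1+u(x_0+z)/v$, so $\E q(\zeta-x_0)\le2$. By (F4), $\E q(G)\le C\Lambda$.

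The gauge $q$ is a supremum of functions $\langle\ell,\cdot\rangle_+$, and $\E\langle\ell,G\rangle_+=|\ell|/\sqrt{2\pi}$. Hence $q$ is $C\Lambda$-Lipschitz. By Gaussian concentration, $q(G)<D:=C\Lambda^{3/2}$ with probability at least $1-\delta/8$. On this event, with $\lambda:=\sigma D$,
\[
 u\Big(\frac{\xi+\sigma G+\lambda x_0}{1+\lambda}\Big)\le\frac{u(\xi)+\lambda u(x_0+G/D)}{1+\lambda}\le u(\xi)+2\lambda v.
\]
So the probability density $r(w):=(1+\lambda)^{-m}p\big(\frac{w+\lambda x_0}{1+\lambda}\big)$ satisfies $p(\xi)\le e^kr(\xi+\sigma G)$ on this event, where $k:=3\lambda v$. Finally, let $\varphi_\sigma$ be the density of $\sigma G$. For $t>0$,
\[
 \P\big(\xi\in A,\ p(\xi)\le e^kr(\xi+\sigma G),\ g(\xi+\sigma G)<t\big)
 \le e^k\int_{\{g<t\}}r(w)\int_A\varphi_\sigma(w-x)\,dx\,dw\le e^kt.
\]
Take $t=\frac\delta8e^{-k}$.
\end{proof}

Concentration spreads such a lower bound to almost the whole source.

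\begin{lem}\label{lem:spread}
Let $X$ be isotropic and log-concave in $\R^n$, and let $Z$ be an independent centred Gaussian vector with $\Cov Z\preceq\Id$. Let $A$ be Borel, $\sigma\in(0,1]$, and $g(w):=\P(w+\sigma G'\in A)$. If $\P(g(X+Z)\ge e^{-k})\ge\delta/4$, then with probability at least $1-\delta/2$,
\[
 \P(X+Z+\sigma G'\in A\mid X)\ge\exp\big(-2k-C\Lambda^3\sigma^{-2}\big).
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:root}, $f:=\sqrt{-\log g}$ is $\sigma^{-1}$-Lipschitz. By (F3), $f(X+Z)$ lies in an interval of length $C\Lambda^{3/2}/\sigma$ with probability at least $1-\delta/8$. By hypothesis this interval meets $[0,\sqrt k]$. Hence $g(X+Z)\ge\exp(-2k-C\Lambda^3\sigma^{-2})$ outside an event of probability $\delta/8$. By Markov's inequality, the conditional probability of that event given $X$ exceeds $\frac12$ with probability at most $\delta/4$. Averaging over $Z$ gives the claim.
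\end{proof}

\begin{lem}\label{lem:random}
Let $S$ be a random translate of a Borel set. Suppose that $\P(x\in S)\ge\pi$ for all $x$ in a set that contains $X$ with probability at least $1-\delta/2$. Then a union of at most $2\Lambda/\pi$ realizations of $S$ contains $X$ with probability at least $1-\delta$.
\end{lem}

\begin{proof}
For $\lceil\Lambda/\pi\rceil$ independent copies of $S$, the expected uncovered mass is at most $\delta/2+e^{-\Lambda}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}(i)]
After restricting to the affine hull of the support and changing coordinates, we may assume that $X$ is isotropic. Put $\sigma=n^{-1/3}$. By (F1), Lemma~\ref{lem:return} applies with $\xi=\zeta=X$ and $v=n$. Lemma~\ref{lem:spread} with $Z=\sigma G$ then shows that $S=A-\sigma G-\sigma G'$ satisfies the hypothesis of Lemma~\ref{lem:random} with
\[\log(1/\pi)\le C\sigma n\Lambda^{3/2}+C\Lambda^3\sigma^{-2}\le Cn^{2/3}\Lambda^3.\]
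For the last assertion take $A=\code+\eps B$.
\end{proof}

\section{Proof of the blowing-up lemma}\label{sec:blow}

\subsection{Main result}

\begin{thm}\label{thm:gain}
In the setting of Theorem~\ref{thm:blow} there is a linear subspace $E$, of some dimension $m\ge0$, such that $\E\dist(X-\E X,E)\le C\Lambda^4\eps$ and
\[
 H\big((1+\eta)\eps,1-\delta\big)\le H(\eps,\delta)+C\eta^{-12}\Lambda^{65}-c\,\eta^2\Lambda^{-8}m.
\]
\end{thm}

It suffices to prove this for $\eps=1$, $\delta\le0.01$ and $\eta\le\frac15$, with $1+5\eta$ in place of $1+\eta$. We may assume that $X$ is centred and that its support spans a space of dimension $n\ge1$. We identify this space with $\R^n$ so that $X$ is isotropic. Codewords may lie outside $\R^n$; inside $\R^n$ we write $B$ for $B\cap\R^n$.

Let $T=C_0\Lambda$, let $W=X+TG''$, and let $\nu$ be the conditional law of $X$ given $W$. It satisfies the hypothesis of (F6) with $\Sigma=T^2\Id$. We call $W$ \emph{good} if $\Cov\nu\succeq\frac12\Id$. By (F5) this has probability at least $1-\delta/8$.

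\subsection{Construction of the subspace}

Let $D:=C_1\Lambda^2$. The absolute constants $C_1$ and $C_2$ are fixed in the proof of Proposition~\ref{prop:save}. Let $U$ be a standard Gaussian vector conditioned on $8DB$, and let $\Gamma=\Cov U$ have eigenvalues $\lambda_1,\dots,\lambda_n$. Let $E$ be the span of the eigenvectors with $C_2^2\lambda_i\le1$, and let $m=\dim E$. Define
\[\Sigma:=C_2^2\,\Gamma\ \text{ on }E,\qquad\Sigma:=\Id\ \text{ on }E^\perp.\]
We write $x=x_1+x_2$ for the decomposition along $E\oplus E^\perp$.

Since $\Sigma\preceq C_2^2\Gamma$ and $\|U\|\le8D$, Jensen's inequality and (F4) give
\begin{equation}\label{eq:small}
 \E\|G_2\|\le\E\|\Sigma^{1/2}G\|\le C\Lambda^3,\qquad\E\|X_2\|\le C\Lambda^4.
\end{equation}
This proves the first assertion of Theorem~\ref{thm:gain}. Gaussians maximize entropy for a given covariance, so
\[
 \log\gamma(8DB)=h(U)-\tfrac n2\log(2\pi)-\tfrac12\operatorname{tr}\Gamma\le\tfrac12\sum_i(\log\lambda_i+1-\lambda_i).
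\]
Every term of the sum is nonpositive. Keeping only those that belong to $E$, we obtain
\begin{equation}\label{eq:ball}
 \gamma(8DB)\le(\sqrt e/C_2)^m(\det\Sigma)^{1/2}.
\end{equation}

\subsection{Raising the success probability}

We want to apply Lemma~\ref{lem:return} in dimension $m$, on the fibres parallel to $E$. The difficulty is that $X_1$ may be almost determined by $X_2$, in which case the fibres are very thin. The next lemma shows that adding a little noise to $X_2$ makes them wide.

\begin{lem}\label{lem:fibre}
Let $m\ge1$ and $0<\tau\le1$. Fix $W$, let $\xi$ have law $\nu$, and put $Y=\xi_2+\tau G_2$. Write the conditional density of $\xi_1$ given $Y=y$ as a multiple of $e^{-u(\cdot,y)}$, with $\inf_xu(x,y)=0$. Let
\[F(y):=\int u(x,y)\,d\nu_1(x),\]
where $\nu_1$ is the law of $\xi_1$ without conditioning on $Y$. Then $F(Y)\le Cm\Lambda^5\tau^{-4}$ with probability at least $1-\delta/8$.
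\end{lem}

\begin{proof}
If $E=\R^n$, this follows from (F1). Otherwise let $e^{-V}$ be the joint density of $(\xi_1,Y)$, so that $u(x,y)=V(x,y)-\inf_{x'}V(x',y)$. For $\nu_1$-almost every $x$, the function $V(x,y)-|y|^2/(2\tau^2)$ is finite and concave in $y$. The infimum is finite and convex in $y$, because $V$ is jointly convex and bounded below. By Lemma~\ref{lem:root},
\begin{equation}\label{eq:lip}
 \sqrt{u(x,y)}\le\sqrt{u(x,y')}+|y-y'|/(\sqrt2\tau).
\end{equation}

Put $\bar F=\E F(Y)$ and $I=I(\xi_1;Y)$. The latter is finite since log-concave densities have finite entropy. We bound each of these two numbers by the other.

By (F6), $Y$ is a $\sqrt2T$-Lipschitz image of a standard Gaussian. For each $x$, couple the law of $Y$ optimally with its conditional law given $\xi_1=x$. Then \eqref{eq:lip}, Talagrand's inequality and (F1) give
\begin{equation}\label{eq:FI}
 \bar F\le2\,\E u(\xi_1,Y)+\frac{4T^2}{\tau^2}I\le2m+\frac I{2\theta},\qquad\theta:=\frac{\tau^2}{8T^2}.
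\end{equation}
In particular $\bar F<\infty$.

Conversely, contracting by the factor $\theta$ towards near-minimizers of $u(\cdot,y)$ shows that $\int e^{-u(x,y)}dx\ge\theta^m\int e^{-\theta u(x,y)}dx$. Together with the Gibbs variational inequality this gives
\[
 h(\xi_1\mid Y=y)\ge\log\int e^{-u(x,y)}dx\ge m\log\theta+h(\xi_1)-\theta F(y).
\]
Hence $I\le m\log(1/\theta)+\theta\bar F$. Inserting this in \eqref{eq:FI} yields
\[\bar F\le4m+m\theta^{-1}\log(1/\theta)\le m\theta^{-2}.\]

By \eqref{eq:lip} and Minkowski's inequality, $\sqrt F$ is Lipschitz with constant $1/(\sqrt2\tau)$. Gaussian concentration now gives $F(Y)\le2\bar F+4T^2\tau^{-2}\log(8/\delta)$ with probability at least $1-\delta/8$.
\end{proof}

For a codebook $\code$, let $\#_\rho(x)$ be the number of codewords within distance $\rho$ of $x$. By \eqref{eq:small} and Borell's lemma, we can fix
\[\tau:=c\eta\Lambda^{-4}\le1\qquad\text{such that}\qquad\P(\|\tau G_2\|>\eta)\le\delta/8.\]

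\begin{prop}\label{prop:boost}
Let $M>0$ and suppose that $\P(\#_\rho(X)\ge M)\ge\delta$. Then for $0<\sigma\le\tau$,
\[
 N(\rho+2\eta,1-\delta)\le\frac{|\code|}M\,e^{k(\sigma)},\qquad k(\sigma):=C\sigma m\Lambda^7\tau^{-4}+C\Lambda^3\sigma^{-2}.
\]
\end{prop}

\begin{proof}
Put $A_t=\{x\in\R^n:\#_{\rho+t}(x)\ge M\}$ and $Y=X_2+\tau G_2$. Then $X_1+Y\in A_\eta$ with probability at least $7\delta/8$.

Assume $m\ge1$ and condition on $(W,Y)$. With probability at least $1-\delta/4$, $W$ is good and the bound of Lemma~\ref{lem:fibre} holds. In that case apply Lemma~\ref{lem:return} to the conditional law of $X_1$ and the set $\{x\in E:x+Y\in A_\eta\}$, with $\zeta\sim\nu_1$ and $v=Cm\Lambda^5\tau^{-4}$. Let $Z=\sigma G_1+\tau G_2$. Averaging over $(W,Y)$, we find that with probability at least $7\delta/8-\delta/4-\delta/4>\delta/4$, the point $w=X+Z$ satisfies
\[
 \P(w+\sigma G_1'\in A_\eta)\ge\tfrac\delta8\exp\big(-C\sigma m\Lambda^7\tau^{-4}\big).
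\]
For $m=0$ this conclusion is immediate.

The vector $\sigma G_2'$ is independent of $G_1'$ and has norm at most $\eta$ with probability at least $\frac12$. So for the same points $w$, the probability $\P(w+\sigma G'\in A_{2\eta})$ is at least half of the last bound. By Lemma~\ref{lem:spread}, with probability at least $1-\delta/2$,
\[\P(X+Z+\sigma G'\in A_{2\eta}\mid X)\ge e^{-k(\sigma)}.\]
Choose $z$ uniformly from $\code$. For these values of $X$, the random ball of radius $\rho+2\eta$ around $z-Z-\sigma G'$ contains $X$ with conditional probability at least $Me^{-k(\sigma)}/|\code|$. Apply Lemma~\ref{lem:random}, and absorb the factor $2\Lambda$ into $k(\sigma)$.
\end{proof}

\subsection{Saving bits by enlarging the balls}

Next we show that slightly larger balls cover a fixed part of the source many times.

\begin{prop}\label{prop:save}
Let $\rho\le2$ and $\P(\dist(X,\code)\le\rho)\ge0.99$. Then
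\[
 \P\big(\#_{\rho+\eta}(X)\ge M\big)\ge0.04,\qquad M:=10^{-4}\exp\big(c\eta^2\Lambda^{-8}m\big).
\]
\end{prop}

\begin{proof}
This is trivial for $m=0$, so let $m\ge1$. Partition $(\code+\rho B)\cap\R^n$ into Borel \emph{cells} $Q_z\subset z+\rho B$, $z\in\code$. Each cell has diameter at most $4$.

\medskip
\textbf{Step 1} \emph{(Cells have small mass given $W$).} Let $W$ be good, and put
\[\beta:=3\gamma(8DB),\qquad L:=\{x\in\R^n:\nu(x+4B)\ge\beta\}.\]
The set $L$ is closed, and it is convex because $\nu$ is log-concave. A maximal family of disjoint balls $x+4B$ with $x\in L$ has at most $1/\beta$ members. Hence $L$ is covered by at most $1/\beta$ translates of $8B$.

We claim that $\nu(L)<0.9$. Suppose otherwise, and let $x_0$ be the mean of $\nu$. By (F1), each half-space $\{\langle x-x_0,\ell\rangle\ge\frac16\}$ with $|\ell|=1$ has mass at least $1/e-\sqrt2/6>0.1$. Thus $L$ meets all these half-spaces, and so it contains the Euclidean ball of radius $\frac16$ about $x_0$. The Minkowski functional $q$ of $L-x_0$ is therefore $6$-Lipschitz, and $q(\cdot-x_0)$ has median at most $1$ under $\nu$. By (F6) its mean is at most $CT$, and by (F4), $\E q(G)\le C\Lambda^2$. We fix $C_1$ so that this is at most $D/2$. Markov's and Anderson's inequalities then give
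\[\tfrac12\le\gamma\big(D(L-x_0)\big)\le\beta^{-1}\gamma(8DB)=\tfrac13,\]
a contradiction.

A cell that is not contained in $L$ has $\nu$-mass less than $\beta$. Hence $X$ lies in a cell of $\nu$-mass less than $\beta$ with probability at least $0.99\cdot0.1-0.01=0.089$.

\medskip
\textbf{Step 2} \emph{(A second observation).} Let $W'=X_1+\Sigma^{1/2}G_1'''\in E$. Let $r$ be its conditional density given $W$, and let $\nu'$ be the conditional law of $X$ given $(W,W')$. By Bayes' formula,
\[d\nu'/d\nu\le(\det\Sigma)^{-1/2}/r(W').\]
We have $\E|W'|^2\le2m$, and the Euclidean ball of radius $\sqrt{200m}$ in $E$ has volume at most $C_3^m$, with $C_3$ independent of $C_1$ and $C_2$. Hence $r(W')\ge C_3^{-m}/100$ with probability at least $0.98$. On this event, \eqref{eq:ball} shows that a cell of $\nu$-mass less than $\beta$ has $\nu'$-mass at most $300(\sqrt e\,C_3/C_2)^m$. We fix $C_2$ so that this is at most $e^{-m}$.

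Call a cell \emph{light} if its $\nu'$-mass is at most $e^{-m}$. We have shown that
\begin{equation}\label{eq:light}
 \E\,\nu'(\text{union of the light cells})\ge0.069.
\end{equation}

\medskip
\textbf{Step 3} \emph{(Light cells expand).} Fix $(W,W')$. By (F6), $\nu'$ is the law of $\Psi(G)$, where $\Psi=T\Sigma^{1/2}\Phi$ and $\Phi$ is $1$-Lipschitz. We use the Maurey--Pisier rotation \cite{Pis}. Put $G(t)=G\cos t+G'\sin t$, so that $\dot G(t)$ is a standard Gaussian vector independent of $G(t)$. Since $\nabla\Phi\,\nabla\Phi^{\top}\preceq\Id$ almost everywhere, \eqref{eq:small} gives
\[
 \E\|\Psi(G(s))-\Psi(G)\|\le T\int_0^s\E\big\|\Sigma^{1/2}\nabla\Phi(G(t))\dot G(t)\big\|\,dt\le Cs\Lambda^4.
\]
Choose $s=c\eta\Lambda^{-4}\le1$ so that $\|\Psi(G(s))-\Psi(G)\|\le\eta$ with probability at least $0.99$.

For a light cell $Q_z$ put $f_z(G)=\P(\Psi(G(s))\in Q_z\mid G)$. We have $2/(1+\cos^2s)\ge1+s^2/4$, so Gaussian hypercontractivity \cite{BGL} gives
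\[
 \sum_{z\text{ light}}\E f_z(G)^2\le\sum_{z\text{ light}}\nu'(Q_z)^{1+s^2/4}\le e^{-s^2m/4}.
\]
If $\Psi(G(s))$ lies in $Q_z$ and within distance $\eta$ of $\Psi(G)$, then $z$ is counted by $\#_{\rho+\eta}(\Psi(G))$. When fewer than $M$ codewords are counted, the sum of the corresponding $f_z(G)$ is at most $(M\sum_zf_z(G)^2)^{1/2}$. Therefore
\[
 \nu'(\text{union of the light cells})\le0.01+\nu'(\#_{\rho+\eta}\ge M)+\big(Me^{-s^2m/4}\big)^{1/2}.
\]
Take $M=10^{-4}e^{s^2m/4}$, average over $(W,W')$, and use \eqref{eq:light}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gain}}

Start with a codebook of size $N(1,\delta)$. Proposition~\ref{prop:boost} with $M=1$ gives a codebook of size at most $N(1,\delta)e^{k(\sigma)}$ that has error at most $1+2\eta$ with probability at least $0.99$. Apply Proposition~\ref{prop:save} to this codebook, and then Proposition~\ref{prop:boost} once more. This gives
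\[
 \log N(1+5\eta,1-\delta)\le\log N(1,\delta)+2k(\sigma)+\log10^4-c\eta^2\Lambda^{-8}m.
\]
Here $k(\sigma)\le C\sigma m\eta^{-4}\Lambda^{23}+C\Lambda^3\sigma^{-2}$. Let $\sigma$ be a small absolute multiple of $\eta^6\Lambda^{-31}$. Then $\sigma\le\tau$, the first term of $2k(\sigma)$ is at most half of the gain $c\eta^2\Lambda^{-8}m$, and the second is at most $C\eta^{-12}\Lambda^{65}$. \qed

\section{Proof of the phase transition in Banach spaces}\label{sec:banach}

Let $X$ be log-concave and satisfy \eqref{eq:poly}. We may assume that $\E X=0$ and $a\ge1$. Because Theorem~\ref{thm:gain} depends only on the logarithm of the dimension, a crude finite-dimensional approximation is enough.

\begin{prop}\label{prop:approx}
\begin{enumerate}
\item[(i)] For small $\eps$ and all $t\ge1$, we have $H(\eps,1-e^{-t})\le C(t/\eps)^a$.
\item[(ii)] There are $\alpha>0$ and bounded linear maps $\Pi_n:\X\to\X$ of rank at most $n$ such that $\E\|X-\Pi_nX\|\le n^{-\alpha}$ for large $n$.
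\end{enumerate}
\end{prop}

\begin{proof}
See Appendix~\ref{sec:approx}.
\end{proof}

Put $\kappa:=\min\{1,b\}/200$ and $\delta_\eps:=\exp(-\eps^{-\kappa})$. In infinite dimensions the gain exceeds the whole cost.

\begin{lem}\label{lem:free}
For small $\eps$, we have $H\big((1+\eps^\kappa)\eps,\,1-\delta_\eps\big)\le H(\eps,\delta_\eps)-2$.
\end{lem}

\begin{proof}
Let $\eta=\eps^\kappa$, $\delta=\delta_\eps$ and $n=\lceil\eps^{-4/\alpha}\rceil$. By Proposition~\ref{prop:approx}(ii) and Borell's lemma,
\[\P(\|X-\Pi_nX\|>\eta\eps/8)\le\delta/2.\]
Let $H'$ be the function $H$ of the source $\Pi_nX$, and let $\eps'=(1+\eta/8)\eps$. Then
\[
 H'(\eps',\tfrac\delta2)\le H(\eps,\delta),\qquad
 H((1+\eta)\eps,1-\delta)\le H'\big((1+\tfrac\eta2)\eps',1-\tfrac\delta2\big).
\]
Apply Theorem~\ref{thm:gain} to $\Pi_nX$ with the parameters $\eps',\eta/2,\delta/2$. As $\Lambda\le2\eps^{-\kappa}$, we get
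\begin{equation}\label{eq:net}
 H((1+\eta)\eps,1-\delta)\le H(\eps,\delta)+C\eps^{-77\kappa}-c\eps^{10\kappa}m,
\end{equation}
where $m$ is the dimension of a subspace $E$ with $\E\dist(X,E)\le C\eps^{1-4\kappa}$.

With probability at least $0.9$, the source is within distance $r=C\eps^{1-4\kappa}$ of $CB\cap E$. This set has an $r$-net of size $(C/r)^m$. Hence
\[(2r)^{-b}\le H(2r,0.9)\le Cm\log(1/\eps),\]
and so $m\ge\eps^{-b/2}$ for small $\eps$. Since $87\kappa<b/2$, the sum of the last two terms of \eqref{eq:net} is less than $-2$ for small $\eps$.
\end{proof}

The next lemma relates $H$ to $\Delta$ by standard coding arguments.

\begin{lem}\label{lem:shannon}
Let $R\in\mathbb N$.
\begin{enumerate}
\item[(i)] If $\eps>\Delta(R)$, then $H\big(\eps,\frac1{2R+4}\big)\le R+2$.
\item[(ii)] If $\eps$ is small, $\eps'\ge\eps$ and $H(\eps',1-\delta_\eps)\le R-1$, then $\Delta(R)\le\eps'$.
\end{enumerate}
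\end{lem}

\begin{proof}
(i) Take $Y$ as in \eqref{eq:Delta}, and let $\imath=\log_2\frac{dP_{XY}}{d(P_X\otimes P_Y)}(X,Y)$. We have $\E\imath\le R$ and $\E\imath_-\le1$, so $\P(\imath\le R+2)\ge1/(R+2)$. Put $\pi(x)=\P(\imath\le R+2\mid X=x)$. For almost every $x$,
\[\P(Y\in x+\eps B)\ge2^{-R-2}\pi(x).\]
Hence $2^{R+2}$ independent copies of $Y$ include a point of $x+\eps B$ with probability at least $1-e^{-\pi(x)}\ge\pi(x)/2$. Average over $x$.

(ii) Let $\code_0$ attain $N(\eps',1-\delta_\eps)$, and let $\code_j$ attain $N(\eps,1-\delta_\eps e^{-j})$ for $j\ge1$. Let $J$ be the first index with $\dist(X,\code_J)\le\eps'$, and let $Y$ be a nearest point of $\code_J$. Then $J$ is almost surely finite, and $\P(J=j)\le\delta_\eps e^{1-j}$ for $j\ge1$. In particular the entropy of $J$ tends to $0$ with $\eps$. Bounding $I_2(X;Y)$ by the entropy of $Y$ and using Proposition~\ref{prop:approx}(i), we get
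\[
 I_2(X;Y)\le o(1)+(R-1)+C\delta_\eps\sum_{j\ge1}e^{-j}\Big(\frac{j+\eps^{-\kappa}}\eps\Big)^a\le R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:approx}(i), $H(\eps,1-\delta_\eps)\le C\eps^{-2a}$. Lemma~\ref{lem:shannon}(ii) therefore gives $\Delta:=\Delta(R)\le CR^{-1/(2a)}$.

Let $\Delta<\eps\le R^{-1/(3a)}$. For large $R$ we have $\delta_\eps\le1/(2R+4)$, so Lemmas~\ref{lem:shannon}(i) and~\ref{lem:free} give
\begin{equation}\label{eq:ach}
 H\big((1+\eps^\kappa)\eps,1-\delta_\eps\big)\le R.
\end{equation}
By \eqref{eq:poly} this forces $(2\eps)^{-b}\le R$. Letting $\eps\downarrow\Delta$, we obtain
\begin{equation}\label{eq:lower}
 \Delta(R)\ge\tfrac12R^{-1/b}.
\end{equation}
Taking $\eps=(1+1/R)\Delta$ in \eqref{eq:ach} proves (ii) with $c=\kappa/(4a)$.

For (i), let $\eps=(1-2\Delta^\kappa)\Delta$, so that $\eps':=(1+\eps^\kappa)\eps<\Delta$. Suppose that some codebook of size at most $2^R$ has error at most $\eps$ with probability at least $\delta_\eps$. Then $H(\eps',1-\delta_\eps)\le R-2$ by Lemma~\ref{lem:free}. Lemma~\ref{lem:shannon}(ii) gives $\Delta\le\eps'$, a contradiction. Since $2\Delta^\kappa\le R^{-c}$ and $\delta_\eps\le e^{-R^c}$ for large $R$, part (i) follows.
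\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:as}]
The almost sure statements follow from the Borel--Cantelli lemma. The lower bound for the moments follows from Theorem~\ref{thm:main}(i). Each codebook from Theorem~\ref{thm:main}(ii) contains a point of norm at most $C$, so its error never exceeds $\|X\|+C$. By Borell's lemma and the Cauchy--Schwarz inequality, the exceptional event contributes $O(e^{-R^c/2})$ to the $p$-th moment. This is negligible by \eqref{eq:lower}.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Besov and Sobolev balls}\label{sec:besov}

In the terminology of \cite{GKV}, a probability measure $\mu$ on $\mathcal S$ is \emph{critical} if, for each $s>s^*(\mathcal S)$, all balls of small radius $\eps$ have mass at most $2^{-c(s)\eps^{-1/s}}$. If $0<s^*(\mathcal S)<\infty$, such a measure satisfies \eqref{eq:poly} for all $b<1/s^*(\mathcal S)<a$. So Theorem~\ref{thm:main} applies to \emph{every} log-concave critical measure on such a class. By \eqref{eq:lower} and the definition of $s^*$, the threshold satisfies $\Delta(R)=R^{-s^*+o(1)}$.

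\begin{cor}
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain. Let $\mathcal S\subset L^2(\Omega)$ be the unit ball of $B^k_{p,q}(\Omega)$, with $0<p,q\le\infty$, or of $W^{k,p}(\Omega)$, with $k\in\mathbb N$ and $1\le p\le\infty$. Assume $k>d(\frac1p-\frac12)_+$. Then $\mathcal S$ carries a critical measure for which the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:as} hold. For $p\ge1$ one can take the measure constructed in \cite{GKV}.
\end{cor}

\begin{proof}
By \cite{GKV}, $s^*(\mathcal S)=k/d$. For $p\ge1$, the critical measure constructed there is a bounded linear image of a product of uniform distributions on finite-dimensional convex bodies, so it is log-concave. For $p<1$, the class $\mathcal S$ contains a multiple of the unit ball of $B^k_{\infty,q}(\Omega)$. That ball also has rate $k/d$, so a dilate of its measure is critical for $\mathcal S$.
\end{proof}

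\begin{rem}
Log-concavity cannot be omitted. Let $X$ be one of these sources, and mix the laws of $X$ and $X/2$ with equal weights. The mixture is critical. By Theorem~\ref{thm:main}, its optimal success probability at accuracy $t\Delta(R)$, with $\Delta$ computed for $X$, tends to $\frac12$ for every $t\in(\frac12,1)$.
\end{rem}

\subsection{A source with a window of order $n^{2/3}$}\label{sec:example}

The ball will be the intersection of a polytope with a round cylinder. Long translates lose mass because of the polytope, and short translates gain little because of the cylinder.

\begin{proof}[Proof of Theorem~\ref{thm:window}(ii)]
\textbf{Step 1} \emph{(The source).} By Kashin's theorem \cite{Kas}, there are unit vectors $a_1,\dots,a_{2n}\in\R^n$ with $\sum_i|\langle a_i,y\rangle|\ge c\sqrt n\,|y|$ for all $y$. For $t\in[0,\infty)^{2n}$ put
\[K(t):=\{x:|\langle a_i,x\rangle|\le t_i\text{ for all }i\}.\]
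As in the variational proof of Minkowski's existence theorem, choose $t$ maximizing $\gamma(K(t))\exp(-\sum_it_i)$, and let $K=K(t)$. Comparing with $(1,\dots,1)$ and using \v Sid\'ak's inequality, we see that $\gamma(K)\ge e^{-Cn}$. Let $X$ be a standard Gaussian vector conditioned on $K$.

The set $K\cap(K+y)$ is either empty or equal to $y/2+K(t')$, where $t_i'=t_i-\frac12|\langle a_i,y\rangle|$. Anderson's inequality and the maximality of $t$ give
\begin{equation}\label{eq:long}
 \P(X\in K+y)\le\exp\Big(-\tfrac12\sum_i|\langle a_i,y\rangle|\Big)\le e^{-c\sqrt n|y|}.
\end{equation}

\textbf{Step 2} \emph{(The norm).} In this step $X_i$ denotes the $i$-th coordinate. The density of $X$ is at most $C^n$, so $\E|X|^2\ge cn$. The one-dimensional density bound in (F1) gives $\Var(X_i^2)\ge c(\E X_i^2)^2$, and hence $\sum_i\Var(X_i^2)\ge cn$. This sum is the average of $\Var(\sum_i\pm X_i^2)$ over all choices of signs. Consequently there is a set $J$ of coordinates such that $f(x):=\sum_{i\in J}x_i^2$ has $\Var f(X)\ge cn$.

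Let $f_0$ be the median of $f(X)$. The Carbery--Wright inequality \cite{CW} states that a nonzero polynomial $P$ of degree at most two satisfies $\P(|P(X)|\le\theta\|P(X)\|_{L^2})\le C\sqrt\theta$. Applied to $f-f_0$, it shows that for small $c$ the set $S:=\{f\ge f_0+c\sqrt n\}$ has probability at least $\frac25$.

Take as unit ball the symmetric convex body $B:=K\cap\{f\le f_0\}$. Then $\P(X\in B)=\frac12$, so $H(1,\frac12)=0$.

\medskip
\textbf{Step 3} \emph{(No translate covers much of $S$).} Let $x\in S\cap(B+y)$. Then $y\ne0$ and
\[2\sum_{i\in J}x_iy_i\ge f(x)-f(x-y)\ge c\sqrt n.\]
Since $X$ is centred, (F6) shows that this has probability at most $e^{-cn/|y|^2}$. Together with \eqref{eq:long},
\[
 \P\big(X\in S\cap(B+y)\big)\le\exp\Big(-c\max\big\{\sqrt n\,|y|,\ n/|y|^2\big\}\Big)\le e^{-cn^{2/3}}.
\]
A codebook with success probability $\frac34$ covers a part of $S$ of probability at least $\frac3{20}$. It therefore has at least $\frac3{20}e^{cn^{2/3}}$ elements.
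\end{proof}

\appendix

\section{Finite-dimensional approximation}\label{sec:approx}

We prove Proposition~\ref{prop:approx}. For Gaussian measures, much more precise versions of part (ii) are known \cite{LL}. We begin by constructing a convex typical set.

\begin{lem}\label{lem:typical}
For each small $r>0$ there is a norm $\|\cdot\|_r\le r^{-1}\|\cdot\|$ on $\X$ such that $\E\|X\|_r\le C$ and the unit ball of $\|\cdot\|_r$ is covered by $\exp(Cr^{-a})$ translates of $9rB$.
\end{lem}

\begin{proof}
Let $N=N(r,0.9)$ and $L=\{x:\P(X\in x+2rB)\ge\frac1{10N}\}$. This set is closed and convex. As in the proof of Proposition~\ref{prop:save}, it is covered by $10N$ translates of $4rB$.

Consider an optimal covering by $N$ balls of radius $r$. Those of mass below $\frac1{10N}$ have total mass at most $0.1$, and the others lie in $L$. Thus $\P(X\in L)\ge0.8$.

Let $\|\cdot\|_r$ be the Minkowski functional of $L-L+rB$. Its unit ball is covered by $100N^2$ translates of $9rB$. For an independent copy $X'$ we have $\P(\|X-X'\|_r\le1)\ge0.64$. Jensen's inequality and Borell's lemma give $\E\|X\|_r\le\E\|X-X'\|_r\le C$.
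\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
By Borell's lemma, $\P(\|X\|_r>Ct)\le e^{-t}$ for $t\ge1$. Taking $r=\eps/(9Ct)$ proves (i). We prove (ii) in three steps.

\medskip
\textbf{Step 1} \emph{(Approximating linear functionals).} Choose $\ell_1,\ell_2,\dots$ in the unit ball of $\X^*$ as follows. Given $\ell_1,\dots,\ell_j$, put
\[t_j:=\sup_{\|\ell\|\le1}\dist_{L^2}\big(\ell(X),\operatorname{span}\{\ell_1(X),\dots,\ell_j(X)\}\big),\]
and let $\ell_{j+1}$ attain at least $t_j/2$. If some $t_j$ vanishes, then $X$ is finite-dimensional and there is nothing to prove. Otherwise let $\xi_1,\xi_2,\dots$ be the Gram--Schmidt orthonormalization of the variables $\ell_j(X)$. These are continuous linear functions of $X$. Define
\[\Pi_nX:=\sum_{j\le n}\xi_jv_j,\qquad v_j:=\E[\xi_jX].\]

The covariance matrix of $(\ell_j(X))_{j\le n}$ has determinant at least $(t_n/2)^{2n}$. By (F2), every ball of radius $r$ in $\X$ has probability at most $(Cr/t_n)^n$. For $r=n^{-1/a}$, some $2^n$ such balls have total probability at least $0.9$. Hence $t_n\le Cn^{-1/a}$.

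For $\|\ell\|\le1$, the variable $\ell(X-\Pi_nX)$ is log-concave and has $L^2$ norm at most $t_n$. By Borell's lemma and a union bound, every finite set $\mathcal L$ of such functionals satisfies
\begin{equation}\label{eq:max}
 \E\max_{\ell\in\mathcal L}|\ell(X-\Pi_nX)|\le Cn^{-1/a}\log(2|\mathcal L|).
\end{equation}

\textbf{Step 2} \emph{(The approximation is nearly typical).} Let $r=n^{-1/(a(a+1))}$. By a net argument and the Hahn--Banach theorem, there is a seminorm $q=\max_{\ell\in\mathcal L}|\ell|\le\|\cdot\|_r$, with $|\mathcal L|\le5^n$, such that $q\ge\frac12\|\cdot\|_r$ on the range of $\Pi_n$. Each $\ell\in\mathcal L$ has $\|\ell\|\le1/r\le n$.

Let $n'=\lceil n^{2a}\rceil$. By \eqref{eq:max}, $\E q(X-\Pi_{n'}X)\le C$, and so $\E q(\Pi_{n'}X)\le C$. Let $g_1,g_2,\dots$ be independent standard Gaussian variables. Using (F4) in dimensions $n$ and $n'$, with Jensen's inequality in between, we get
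\[
 \E q(\Pi_nX)\le C\log n\;\E q\Big(\sum_{j\le n}g_jv_j\Big)\le C\log n\;\E q\Big(\sum_{j\le n'}g_jv_j\Big)\le C\log^2n.
\]
Consequently $\E\|X-\Pi_nX\|_r\le C\log^2n$.

\medskip
\textbf{Step 3} \emph{(Completing the proof).} By Step~2 and Lemma~\ref{lem:typical}, with probability at least $0.9$ the vector $V:=X-\Pi_nX$ lies in one of $\exp(Cr^{-a})$ fixed balls of radius $r':=Cr\log^2n$. For each centre $z$, choose $\ell_z$ with $\|\ell_z\|\le1$ and $\ell_z(z)=\|z\|$. On this event,
\[\|V\|\le2r'+\max_z|\ell_z(V)|.\]
By \eqref{eq:max}, the maximum has mean at most $Cn^{-1/a}r^{-a}=Cr$. Hence $\|V\|\le Cr\log^2n$ with probability at least $0.8$. Borell's lemma gives $\E\|V\|\le Cr\log^2n$, which proves (ii).
\end{proof}

\end{document}
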